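# Demographic Parity in Dynamic Treatment Regimes: Provable Intractability and Optimal Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

For a single treatment decision, optimal transport turns a value-maximizing rule into a fair one at little computational cost. It has been proposed to extend this to dynamic treatment regimes by post-processing each stage. Parity at each stage, however, allows the treatment sequence to reveal the sensitive attribute completely. We determine the complexity of value optimization when the sequence itself must satisfy demographic parity or, more generally, have disparate impact at least $\rho$. Deciding whether this requirement costs any value is EXPTIME-complete and takes time $2^{\Theta(T)}$ for $T$ stages. The lower bound needs no unproved hypothesis. It holds for two groups, two treatments, and observed Markov covariates that treatment does not affect. As a by-product, computing the causal Wasserstein distance between two Markov chains is EXPTIME-complete. With $G$ groups, a simple lottery retains the fraction $1/\{1+(G-1)\rho\}$ of the optimal value, and improving on this fraction is PSPACE-hard. When covariates forget their past, we construct a $\rho$-fair regime with arbitrarily small regret per stage. Its running time is nearly optimal under the Exponential Time Hypothesis.

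## 1 Introduction

An individualized treatment rule maps a person's characteristics to a treatment. In chronic care, education and social assistance the decision is repeated, and the object of interest is a dynamic treatment regime (Murphy, 2003; Robins, 2004). When the covariates form a known finite Markov decision process, backward induction finds an optimal regime in polynomial time.

A rule that maximizes value may treat protected groups very differently. Demographic parity excludes this by requiring the decision to be independent of the sensitive attribute. For one decision, parity can be imposed by transporting the groups' score distributions to a barycenter (Chzhen et al., 2020; Xian et al., 2023). Cui et al. (2025) bring this approach to treatment rules and trade value against a disparate impact constraint. Chen et al. (2026) study parity with several treatments. Cui et al. close by asking about dynamic regimes, and suggest applying their post-processing at every stage.

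Work on sequential fairness has concentrated on other criteria. Wen et al. (2021) equalize expected cumulative rewards, Deng et al. (2023) impose parity stage by stage, and Nabi et al. (2019) constrain path-specific effects. Jabbari et al. (2017) prove exponential lower bounds on exploration under a meritocratic criterion. None of these criteria makes the course of treatment independent of the sensitive attribute.

That requirement leads to causal optimal transport (Backhoff et al., 2017) and causal barycenters (Acciaio et al., 2024). These are linear programs on the space of paths (Eckstein and Pammer, 2024). The related bicausal problem for Markov chains is solved by backward induction (Moulos, 2021), and Ben Daniel (2026) proves PSPACE-completeness for a bicausal distance between succinctly described processes. The closest hardness results come from verification. Fijalkow et al. (2020) show that it is undecidable whether a decision process can reproduce the output law of a Markov chain over an unbounded horizon. Balaji et al. (2019) show that unconstrained planning is EXPTIME-complete when the horizon is written in binary, and so can be exponentially long. Neither result covers a trial whose stages are listed one by one.

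This paper settles the complexity of fair regimes in that setting. The contributions are as follows.

(i) Deciding whether a given fairness level costs any value is EXPTIME-complete. It provably takes time exponential in the number of stages, even when the unconstrained problem splits into separate single-stage problems.

(ii) Computing the causal Wasserstein distance between Markov chains is EXPTIME-complete. The causal and bicausal problems therefore have provably different complexity.

(iii) For every fairness level and number of groups, we identify the best fraction of the fair value that an efficient method can guarantee, unless P = PSPACE. For two groups and the 80% rule it is $5/9$.

(iv) When covariates forget their past, a blockwise transport method meets the fairness constraint exactly and comes arbitrarily close to the optimal fair value per stage. Its running time has a nearly matching lower bound.

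Section 2 introduces the model and the fairness criterion. Section 3 presents the methods, Section 4 states the theorems, and Section 5 discusses their scope. All proofs are in the supplementary material that follows.

## 2 Preliminaries

### 2.1 Dynamic Treatment Regimes

The sensitive attribute $S$ takes $G\ge2$ values, with $p_s=P(S=s)>0$. At each stage $t=1,\dots,T$ we observe a covariate $X_t$ in a finite set $\mathcal X$. We then assign a treatment $A_t$ from a set $\mathcal A$ of size $K$ and collect the reward $r_{S,t}(X_t,A_t)\in[0,1]$. In group $s$, $X_1$ has law $P_{s,1}$, and given the past, $X_t$ has law $P_{s,t}(\cdot\mid X_{t-1},A_{t-1})$.

A *model* is the table of these numbers, all rational and listed stage by stage. Its length in bits is $N$, so $T\le N$. We take the model as known, which only strengthens the lower bounds. A model has *no carry-over* if its transitions do not depend on the treatments.

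A regime $\pi$ chooses $A_t$ as a function of $S$, $X_{1:t}$, $A_{1:t-1}$ and an independent random seed. Its value is
$$\mathcal V(\pi)=E\sum_{t=1}^T r_{S,t}(X_t,A_t),$$
and $\mathcal V^*$ is the maximum over all regimes. We write $\nu_s$ for the law of $A_{1:T}$ given $S=s$. Any law on $\mathcal A^T$ can be produced in any group by drawing the whole sequence in advance.

Recall that $\mathrm P\subseteq\mathrm{MA}\subseteq\mathrm{PSPACE}\subseteq\mathrm{EXPTIME}$, where MA is the randomized analogue of NP. The separation $\mathrm P\ne\mathrm{EXPTIME}$ is a theorem (Hartmanis and Stearns, 1965). The Exponential Time Hypothesis (ETH) states that 3-SAT has no algorithm that is subexponential in the number of variables.

### 2.2 Motivation

Parity at each stage can be imposed efficiently, by a linear program in the probabilities $P(X_t=x,A_t=a\mid S=s)$. The following example shows how little it may achieve.

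**Example 1.** A program offers support $(A_t=1)$ or no support $(A_t=0)$ in each of $T\ge2$ periods. The reward is one if the offer matches the person's current need. Each member of group 1 needs support in exactly one period, chosen uniformly. A member of group 0 needs it in every period with probability $1/T$, and otherwise never.

At every stage the treatment effect has the same law in both groups. The barycenter map is therefore the identity, and stagewise post-processing leaves the optimal regime unchanged. Yet all of group 1 receives support at some time, against a fraction $1/T$ of group 0. The treatment sequence identifies the group with certainty.

The natural remedy is to require parity at each stage among people with the same treatment history. By the chain rule, this is the same as $A_{1:T}\perp S$. We combine it with a tunable fairness level.

**Definition 1.** Let $\rho\in(0,1]$ be rational. A regime is *$\rho$-fair* if
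$$\nu_s(a)\ge\rho\,\nu_{s'}(a)\qquad\text{for all } s,s' \text{ and all } a\in\mathcal A^T. \tag{1}$$
The largest value of a $\rho$-fair regime is denoted by $\mathcal V_\rho$.

The case $\rho=1$ is demographic parity. The case $\rho=0.8$ applies the 80% rule to every event determined by the treatments, such as ever being treated or being treated early.

## 3 Methodology

### 3.1 The Optimal Fair Regime

Put $q_{s,t}(x,a_{1:t})=P(X_t=x,A_{1:t}=a_{1:t}\mid S=s)$. These numbers satisfy $\sum_{a_1}q_{s,1}(x,a_1)=P_{s,1}(x)$ and
$$\sum_{a_t}q_{s,t}(x,a_{1:t})=\sum_{x'}q_{s,t-1}(x',a_{1:t-1})\,P_{s,t}(x\mid x',a_{t-1}). \tag{2}$$

**Proposition 1.** *The value $\mathcal V_\rho$ can be computed exactly in time $K^{O(T)}\mathrm{poly}(N)$. It is attained by a regime whose treatment probabilities depend only on $(S,t,X_t,A_{1:t-1})$.*

This is the usual occupation-measure argument; compare Lemma 2.1 of Fijalkow et al. (2020).

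### 3.2 Post-processing an Arbitrary Regime

For a regime $\pi$, let
$$\Delta(\pi)=\max_s\sum_a\Big\{\rho\max_{s'}\nu_{s'}(a)-\nu_s(a)\Big\}_+ .$$
For two groups and $\rho=1$, this is the total variation distance between $\nu_0$ and $\nu_1$.

**Proposition 2.** *For every regime $\pi$,*
$$\mathcal V_\rho\ge\frac{\mathcal V(\pi)}{1+\Delta(\pi)}\ge\mathcal V(\pi)-T\Delta(\pi).$$
*Suppose two models have the same group proportions, initial and transition laws within $\eta$ in total variation, and rewards within $\eta$. Then their values $\mathcal V_\rho$ differ by at most $2GT^2\eta$.*

Thus polynomially many observations of each transition and reward suffice to estimate $\mathcal V_\rho$. The obstacles found below are computational.

An efficient post-processing is given by randomized response (Warner, 1965). Let
$$\kappa=\frac1{1+(G-1)\rho}.$$
In the *lottery regime*, a person follows an unconstrained optimal regime with probability $\kappa$. For each other group, with probability $\rho\kappa$, the person instead receives the optimal treatments of an independently simulated member of that group.

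### 3.3 Blockwise Transport

We measure how long the past matters by a finite-horizon version of the bisimulation metric of Ferns et al. (2004). Let
$$D_{s,t}(x,x')=\max_a\Big\{|r_{s,t}(x,a)-r_{s,t}(x',a)|+\min_\gamma\int D_{s,t+1}\,d\gamma\Big\}. \tag{3}$$
Here $\gamma$ ranges over couplings of $P_{s,t+1}(\cdot\mid x,a)$ and $P_{s,t+1}(\cdot\mid x',a)$, and the integral is omitted when $t=T$. The *forgetting time* is $\tau=\max_{s,t,x,x'}D_{s,t}(x,x')$. For example, $\tau\le\tau_0$ if any two such transition laws are within $1-1/\tau_0$ in total variation.

Given $\epsilon\in(0,1)$, cut the stages into blocks of length $L=\max\{1,\lceil4\tau/\epsilon\rceil\}$, the last possibly shorter. The *reset model* agrees with the original one, except that every block after the first starts from a fixed covariate value $x^\circ$.

To track the fairness budget, divide $[\rho,1]$ into $\lceil8T/(\rho\epsilon)\rceil$ equal intervals. Let $\Lambda\subset[\rho,1]^G$ be the resulting product grid, whose points we call *labels*. For $\rho=1$ the only label is $\mathbf 1$.

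We use nonnegative variables $q^g_{s,t}(x,a)$ and $f_b(g,a,g')$. Here $b$ indexes blocks, $g$ and $g'$ are labels, and $a$ lists the treatments given so far in the current block. Let $t_b$ be the last stage of block $b$, and put
$$w_1(g)=I(g=\mathbf 1),\qquad w_{b+1}(g')=\sum_{g,a}f_b(g,a,g').$$
On block $b$, we require $q^g_s$ to satisfy (2), started from $w_b(g)g_s$ times the initial law of that block in the reset model. Subject to this, we solve
$$\max\sum_{s,t,g,x,a}p_s\,q^g_{s,t}(x,a)\,r_{s,t}(x,a_t)\quad\text{subject to}\quad\sum_xq^g_{s,t_b}(x,a)=\sum_{g'}f_b(g,a,g')\,g'_s\ \ \text{for all } b,g,a,s. \tag{4}$$

**Algorithm 1.** Compute the optimal couplings in (3) and solve the linear program (4). Treat a member of group $s$ as follows, starting from the label $\mathbf 1$.

1. Maintain a shadow covariate $X'_t$. Set $X_1'=X_1$, and set $X'_t=x^\circ$ at the start of each later block.
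2. At every other stage, draw $X'_t$ from the optimal coupling for $(X_{t-1},X'_{t-1},A_{t-1})$, conditioned on the observed $X_t$.
3. With current label $g$ and earlier block treatments $a$, draw $A_t$ with probabilities proportional to $q^g_{s,t}(X'_t,(a,\cdot))$.
4. At the end of block $b$, draw the next label $g'$ with probabilities proportional to $f_b(g,a,g')g'_s$, where $a$ now lists all treatments of the block.

## 4 Theoretical Results

Throughout, $\rho\in(0,1]$ is fixed. The main theorem shows that the exponential cost in Proposition 1 is unavoidable.

**Theorem 1 (Exact optimization).** *Deciding whether $\mathcal V_\rho=\mathcal V^*$ is EXPTIME-complete. It remains so for models with two groups, two treatments, no carry-over, rewards in $\{0,1\}$, and at most a fixed number of covariate values. There is a constant $c>0$ such that no deterministic algorithm decides it on these models in time $2^{cT}\mathrm{poly}(N)$.*

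In particular, the value loss $\mathcal V^*-\mathcal V_\rho$ cannot be approximated within any multiplicative factor in polynomial time. In the hard models $\mathcal V^*=T$. So if treatments with reward zero are read as contraindicated, even the existence of an admissible $\rho$-fair regime is EXPTIME-complete.

The reason is that fairness constrains conditional distributions given the treatment history. These distributions can store real numbers. With $T$ stages there are exponentially many histories, and each can be made to check one step of an exponentially long computation.

A coupling of processes $X$ and $X'$ is *causal* if, for each $t$, $X'_{1:t}$ is conditionally independent of $X_{1:T}$ given $X_{1:t}$. Let $\mathcal{CW}_2^2(X,X')$ be the minimum of $E\sum_t\|X_t-X'_t\|^2$ over causal couplings.

**Corollary 1.** *There is a constant $d_0$ for which the following problem is EXPTIME-complete. Given two Markov chains in $\{0,1\}^{d_0}$, with transitions listed stage by stage, and a rational $u$, decide whether $\mathcal{CW}_2^2(X,X')\le u$.*

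If causality is imposed in both directions, backward induction solves the problem in polynomial time. We next allow a fixed approximation error.

**Theorem 2 (Approximation threshold).** *Fix $G\ge2$ and $0<\epsilon<1-\kappa$.*

*(a) The lottery regime is $\rho$-fair and has value at least $\kappa\mathcal V^*\ge\kappa\mathcal V_\rho$.*

*(b) For models with two treatments and only a terminal reward, distinguishing $\mathcal V_\rho=1$ from $\mathcal V_\rho<\kappa+\epsilon$ is PSPACE-complete. In every model, $\mathcal V_\rho$ can be computed to within $2^{-k}$ in space $\mathrm{poly}(N,k)$.*

*(c) Suppose every model in (b) has a $\rho$-fair regime of value at least $(\kappa+\epsilon)\mathcal V_\rho$ whose trajectory law in each group is reproduced, to within $\epsilon/8$ in total variation, by a regime computed by a randomized circuit of polynomial size. Then $\mathrm{PSPACE}=\mathrm{MA}$.*

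Part (c) does not restrict training time. Unless these classes coincide, regimes that beat the lottery's guarantee cannot always be represented by networks of polynomial size. The situation improves when the forgetting time is bounded.

**Theorem 3 (Approximation under forgetting).** *Fix $G\ge2$.*

*(a) The regime of Algorithm 1 is $\rho$-fair and has value at least $\mathcal V_\rho-\epsilon T$. The optimum of (4) is within $\epsilon T$ of $\mathcal V_\rho$. The running time is $K^{O(1+\tau/\epsilon)}(N/\epsilon)^{O(1)}$.*

*(b) Assume ETH. For no $c\in(0,1)$ and no computable $F$ can $\mathcal V_\rho$ be approximated to within $\epsilon T$ in time $F(1/\epsilon)\,N^{O(1/\epsilon^{1-c})}$. This holds already for two groups, no carry-over and $\tau\le2$.*

## 5 Discussion

Applying single-stage post-processing at every stage does not make a course of treatment fair. Requiring the course itself to be fair makes an easy planning problem provably intractable. Two efficient options remain. One can audit a fixed number of summaries of the sequence, such as the number of treatments, and add them to the state. Alternatively, one can keep the full criterion and rely on forgetting, as Algorithm 1 does.

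The lower bounds are worst-case statements, and each has its limits. Theorem 1 involves extremely small value losses. By Theorem 2(b), this is necessary unless PSPACE = EXPTIME. The hard models of Theorem 2 have carry-over, and those of Theorem 3(b) have many treatments. Finally, Algorithm 1 is analyzed for a known model. We have not studied its fairness with estimated transitions, and we report no numerical experiments.

## Supplementary Material

### S1 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Every regime satisfies (2) and the initial condition. Conversely, take a nonnegative solution $q$ and draw $A_t$ with probabilities proportional to $q_{s,t}(X_t,(A_{1:t-1},\cdot))$. By induction on $t$, this regime reproduces $q$. The value and $\nu_s(a)=\sum_xq_{s,T}(x,a)$ are linear in $q$. Hence $\mathcal V_\rho$ is the optimum of a linear program with at most $GT|\mathcal X|K^T$ variables. The program is feasible because constant regimes are fair. ∎

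*Proof of Proposition 2.* Assume $\Delta=\Delta(\pi)>0$, since otherwise $\pi$ is $\rho$-fair. Let $\bar\nu=\max_s\nu_s$ pointwise. Each measure $\max(\nu_s,\rho\bar\nu)$ has mass at most $1+\Delta$, with equality for some $s$. Each is dominated by $\bar\nu$, so $\bar\nu$ has mass at least $1+\Delta$. We can therefore choose measures $\tilde\nu_s$ of mass $1+\Delta$ with
$$\max(\nu_s,\rho\bar\nu)\le\tilde\nu_s\le\bar\nu .$$
Follow $\pi$ with probability $1/(1+\Delta)$. Otherwise draw the sequence in advance from $(\tilde\nu_s-\nu_s)/\Delta$. The resulting laws $\tilde\nu_s/(1+\Delta)$ satisfy (1). Rewards are nonnegative and $\mathcal V(\pi)\le T$, which proves the first claim.

For the second claim, run a regime that is optimal among $\rho$-fair regimes for one model in the other model. Each trajectory law moves by at most $T\eta$ in total variation. So the value moves by at most $2T^2\eta$, and $\Delta\le2(G-1)T\eta$ in the second model. Apply the first claim, and then exchange the models. ∎

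### S2 Proofs of Theorem 1 and Corollary 1

We first encode an exponentially long computation as a chain of linear inequalities. We then check the chain by random bisection. Finally, we remove all carry-over.

A *chain system* consists of an integer $n$ and rational affine functions $\phi_1,\dots,\phi_m$ on $\mathbb R^{4d}$. It is *feasible* if there are $z_0,\dots,z_{2^n}\in[0,1]^d$ with
$$\phi_j(z_0,z_{2^n},z_i,z_{i+1})\ge0\qquad(1\le j\le m,\ \ 0\le i<2^n). \tag{5}$$

**Lemma 1.** *Let $\mathcal L$ be a language decidable in time $2^{O(k)}$ on words of length $k$. There are constants $d,m$ and a polynomial-time map from words to chain systems with $n=O(k)$, such that the system is feasible exactly when the word is in $\mathcal L$.*

*Proof.* **Step 1.** We simulate a machine by a piecewise linear map, using a Cantor coding as in Siegelmann and Sontag (1995). Take a one-tape machine with alphabet $\{0,1\}$ and blank $0$ that decides $\mathcal L$ from a self-delimiting encoding of the word. Make its accepting and rejecting states absorbing. Choose $n=O(k)$ so that $2^{n-2}$ steps suffice.

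Let $\beta_1,\beta_2,\dots$ be the symbols from the head rightwards, and let $\alpha_1,\alpha_2,\dots$ be those to its left. Represent a configuration by $(1,e,\mathsf L,\mathsf R)$. Here $e$ is the indicator vector of the state, $\mathsf L=\sum_i2\alpha_i3^{-i}$ and $\mathsf R=\sum_i2\beta_i3^{-i}$. Then
$$\alpha_1=(3\mathsf L-1)_+-(3\mathsf L-2)_+,\qquad\beta_1=(3\mathsf R-1)_+-(3\mathsf R-2)_+ .$$
Writing a symbol $c'$ and moving right or left changes $(\mathsf L,\mathsf R)$, respectively, to
$$\Big(\frac{\mathsf L+2c'}3,\ 3\mathsf R-2\beta_1\Big)\qquad\text{or}\qquad\Big(3\mathsf L-2\alpha_1,\ \frac{2\alpha_1+\mathsf R+\frac23(c'-\beta_1)}3\Big).$$

Let $F_{i,c}$ be the configuration obtained by applying to the present tape the instruction for state $i$ and symbol $c$. It lies in the unit cube and is linear in $(1,\mathsf L,\mathsf R,\alpha_1,\beta_1)$. The next configuration is
$$\sum_{i,c}\Big(F_{i,c}-\{2-e_i-I(\beta_1=c)\}\mathbf 1\Big)_+,$$
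because only the applicable pair $(i,c)$ contributes. The indicator $I(\beta_1=c)$ equals $\beta_1$ or $1-\beta_1$.

One step is thus a composition of four maps of the form $x\mapsto(W'x)_+$. The first copies the configuration and computes the four positive parts defining $\alpha_1$ and $\beta_1$. The second computes the summands, the third adds them, and the fourth is the identity. Arrange the four matrices in one cyclic block matrix $W$. Let $\bar x$ hold the initial configuration in its first block and zeros elsewhere. The orbit
$$x_0=\bar x,\qquad x_i=(Wx_{i-1})_+ \tag{6}$$
performs one machine step every four iterations.

Put $H=2^n$, and order the coordinates so that the first indicates rejection. The word is in $\mathcal L$ exactly when $(x_H)_1=0$. Positive rescaling of $W$ and $\bar x$ preserves this condition. So we may assume that $\|\bar x\|_1\le1$ and that each column of $W$ has $\ell_1$ norm at most $1/4$. The matrix $W$ depends only on $\mathcal L$.

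**Step 2.** We enforce (6) by complementary slackness. Let $z_i=(x_i,y_i,\sigma_i)$ have all entries in $[0,1]$, where $y_i$ has the same length as $x_i$ and $\sigma_i$ is a scalar. For $1\le i\le H$, impose
$$x_i\ge Wx_{i-1},\qquad y_{i-1}\le\tfrac12\mathbf 1+W^\top y_i,\qquad\sigma_i=\sigma_{i-1}+\tfrac12\mathbf 1^\top x_i .$$
Also impose
$$x_0=\bar x,\qquad y_H=0,\qquad\sigma_0=0,\qquad\sigma_H=y_0^\top W\bar x,\qquad(x_H)_1=0 .$$
This is a chain system with constant $d$ and $m$. Without using the last two conditions, telescoping gives
$$\sum_{i=1}^H\Big\{y_{i-1}^\top(x_i-Wx_{i-1})+x_i^\top\big(\tfrac12\mathbf 1+W^\top y_i-y_{i-1}\big)\Big\}=\sigma_H-y_0^\top W\bar x. \tag{7}$$

Suppose the system is feasible. Every coordinatewise product on the left of (7) is nonnegative, so all of them vanish. The vectors $y_{i-1}$ and $\frac12\mathbf 1+W^\top y_i-y_{i-1}$ add up to a vector with entries at least $1/4$. Hence, in each coordinate, either $x_i=Wx_{i-1}$ or $x_i=0$. Together with $x_i\ge(Wx_{i-1})_+$, this gives (6). So the word is in $\mathcal L$.

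Conversely, suppose the word is in $\mathcal L$, and take the orbit (6). It satisfies $\|x_i\|_1\le4^{-i}$, so $\sigma_i\le1/6$. Starting from $y_H=0$, let $y_{i-1}$ equal $\frac12\mathbf 1+W^\top y_i$ in the coordinates where $x_i>0$, and zero elsewhere. Its entries lie in $[0,3/4]$ and it satisfies the required inequality. The left side of (7) vanishes, so all the conditions hold. ∎

A *device* consists of the following data:

- a memory set $\mathbb Z_h$ and a finite alphabet $\mathcal Y$;
- independent inputs $\omega_1,\dots,\omega_T\in\mathcal Y$ with rational laws;
- sets of legal moves $\Gamma_t(u,\omega)\subseteq\mathbb Z_h\times\mathcal Y$, where $\Gamma_1$ does not depend on $u$;
- an integer $0\le k_0<T$, and nonempty sets $\mathcal Y_t\subseteq\mathcal Y$ for $t>k_0$.

A *strategy* chooses a memory value $M_t$ and an output $Y_t$ from $\omega_{1:t}$ and independent randomness. With $M_0=0$, a run is *legal* if $(M_t,Y_t)\in\Gamma_t(M_{t-1},\omega_t)$ for all $t$. A *reference law* is a law of $Y_{1:T}$ under which the $Y_t$ with $t>k_0$ are uniform on $\mathcal Y_t$, independent of each other and of $Y_{1:k_0}$. It is unique when $k_0=0$.

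**Lemma 2.** *From a chain system with constant $d,m$, one can construct in polynomial time a device with $T=n+3$, $k_0=0$, bounded $h$ and $|\mathcal Y|$, and all sets $\Gamma_t$ nonempty. Write $\lambda$ for its reference law.*

*(a) If the system is feasible, some almost surely legal strategy has an output law $\mu$ with $\rho\lambda\le\mu\le\lambda/\rho$.*

*(b) If some almost surely legal strategy has an output law $\mu\ge\rho\lambda$, the system is feasible.*

*Proof.* The construction combines the bisection of Savitch (1970) with a test on the last output, similar to that of Fijalkow et al. (2020).

Rescale the $\phi_j$ so that $|\phi_j|\le\rho/2$ on the unit cube. The memory holds five vectors $U^0,V^0,U,Z,V\in\{0,1\}^d$ and an index $j$. The legal moves are as follows, and entries not mentioned are retained.

- At stage 1, choose $U^0$, $V^0$ and $Z$ freely, set $(U,V)=(U^0,V^0)$, and output $0$.
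- At stages $2,\dots,n+1$, the input is a fair bit, which must be output. Replace $(U,V)$ by $(U,Z)$ if the bit is $0$, and by $(Z,V)$ if it is $1$. Then choose a new $Z$ freely.
- At stage $n+2$, the input is a uniform $j\in\{1,\dots,m\}$, which must be stored and output.
- At stage $n+3$, the input is a uniform $\theta\in[0,1]$. The output $1$ is always legal. The output $0$ is legal when $\theta\le\rho/2+\phi_j(U^0,V^0,U,V)$.

There are at most $m2^{4d}$ thresholds at the last stage. We may therefore replace $\theta$ by the interval between consecutive thresholds that contains it. The sets $\mathcal Y_t$ are $\{0\}$ at stage 1, $\{1,\dots,m\}$ at stage $n+2$, and $\{0,1\}$ otherwise.

Associate with each bit string $w$ of length at most $n$ the subinterval of $[0,2^n]$ obtained by successive halving.

(b) Let $u_w,c_w,v_w$ be the conditional means of $U,Z,V$ after stage $|w|+1$, given that the bits so far are $w$. The next bit is independent of everything earlier. Therefore
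$$(u_{w0},v_{w0})=(u_w,c_w),\qquad(u_{w1},v_{w1})=(c_w,v_w).$$
Put $z_0=u_\emptyset$ and $z_{2^n}=v_\emptyset$. For $|w|<n$, put $z_i=c_w$, where $i$ is the midpoint of the interval of $w$. By induction, $u_w$ and $v_w$ are the values of $z$ at the two ends of that interval. The vectors $U^0,V^0$ are independent of the bits, so their conditional means remain $z_0,z_{2^n}$.

Now let $w$ have length $n$, with interval $[i,i+1]$. The inputs $j$ and $\theta$ are independent of the five vectors, and $\phi_j$ is affine. Hence
$$P(\text{the output } 0\text{ is legal}\mid w,j)=\rho/2+\phi_j(z_0,z_{2^n},z_i,z_{i+1}). \tag{8}$$
The pair $(w,j)$ is uniform under both $\mu$ and $\lambda$. So $\mu\ge\rho\lambda$ forces the left side of (8) to be at least $\rho/2$. This is (5).

(a) Let $z$ satisfy (5). Draw $U^0$ and $V^0$ with Bernoulli coordinates of means $z_0$ and $z_{2^n}$. After the bits $w$, with $|w|<n$, draw $Z$ in the same way, with mean the value of $z$ at the midpoint of the interval of $w$. The last $Z$ is arbitrary. Then (8) holds, and its right side is at least $\rho/2$.

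Whenever $0$ is legal, output it with probability $\rho/2$ divided by that right side. Given $(w,j)$, the outputs $0$ and $1$ then have probabilities $\rho/2$ and $1-\rho/2$. Their ratios to $1/2$ are $\rho$ and $2-\rho$, and both lie in $[\rho,1/\rho]$. ∎

The next lemma stores the memory of a device in the treatments, encrypted by a one-time pad. One group checks each move. The other group checks that the ciphertext is copied correctly from stage to stage.

**Lemma 3.** *From a device one can construct in polynomial time a model with horizon $T$, two equally likely groups, no carry-over, rewards in $\{0,1\}$, $\tau\le2$ and $\mathcal X=\mathcal A=\mathbb Z_h^2\times\mathcal Y$, with the following properties.*

*(a) If an almost surely legal strategy has an output law $\mu$ with $\rho\lambda\le\mu\le\lambda/\rho$ for some reference law $\lambda$, then $\mathcal V_\rho=T$.*

*(b) Let $\ell=T-\mathcal V_\rho$. Some strategy is legal with probability at least $1-2\ell/\rho$ and has an output law $\mu\ge\rho\mu'$, where $\mu'$ is within $2\ell$ of a reference law in total variation.*

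*Proof.* Let $\xi_0,\dots,\xi_T$ be independent and uniform on $\mathbb Z_h$. For $t>k_0$, let $\upsilon_t$ be uniform on $\mathcal Y_t$, and for $t\le k_0$ let it be constant. All these variables and the inputs are independent. Write a treatment as $A_t=(C_t^-,C_t,Y_t)$.

- In group 0, $X_t=(\xi_{t-1},\xi_t,\omega_t)$. The reward is one exactly when $(C_t-\xi_t,Y_t)\in\Gamma_t(C_t^--\xi_{t-1},\omega_t)$.
- In group 1, $X_t=(\xi_{t-1},\xi_t,\upsilon_t)$. The reward is one exactly when $(C_t^-,C_t)=(\xi_{t-1},\xi_t)$ and, for $t>k_0$, also $Y_t=\upsilon_t$.

Both covariate processes are Markov and unaffected by treatment. Two copies driven by the same new variables agree after two steps, so $\tau\le2$.

(a) In group 0, run the strategy on the inputs $\omega_t$. Put $C_0=\xi_0$, $C_t=M_t+\xi_t$ and $C_t^-=C_{t-1}$. Every reward is one. Since $(M,Y)$ is independent of $\xi$, the sequence $C_{0:T}$ is uniform and independent of $Y$.

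In group 1, copy $(\xi_{t-1},\xi_t)$ into $(C_t^-,C_t)$. Draw $Y_{1:k_0}$ from its law under $\lambda$, and put $Y_t=\upsilon_t$ afterwards. Again every reward is one. The laws of $(C_{0:T},Y)$ in the two groups are $\mathrm{Unif}\otimes\mu$ and $\mathrm{Unif}\otimes\lambda$. So the regime is $\rho$-fair.

(b) Take an optimal $\rho$-fair regime. Let $\ell_s$ be the probability in group $s$ that some reward is zero, so that $\ell_0+\ell_1\le2\ell$. Let $B$ be the event that $C_t^-\ne C_{t-1}$ for some $t\ge2$. In group 1, $B$ forces a zero reward. Hence (1) gives $\nu_0(B)\le\ell_1/\rho$.

In group 0, regard $\xi$ as independent randomness and put $M_t=C_t-\xi_t$ for $t\ge1$. This defines a strategy. Its run is legal whenever $B$ does not occur and all rewards are one. This has probability at least $1-\ell_0-\ell_1/\rho\ge1-2\ell/\rho$.

Let $\mu$ and $\mu'$ be the laws of $Y$ in groups 0 and 1. Then $\mu\ge\rho\mu'$ by (1). In group 1, $Y$ equals $(Y_{1:k_0},\upsilon_{k_0+1:T})$ with probability at least $1-\ell_1$. The latter sequence has a reference law, since $Y_{1:k_0}$ is chosen before $\upsilon_{k_0+1}$ is seen. ∎

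*Proof of Theorem 1.* Membership in EXPTIME follows from Proposition 1.

Let $\mathcal L$ be decidable in time $2^{O(k)}$. Lemmas 1–3 map a word of length $k$ to a model with $T=O(k)$ and bounded $\mathcal X$ and $\mathcal A$. In this model $\mathcal V_\rho=T$ exactly when the word is in $\mathcal L$. All sets $\Gamma_t$ are nonempty, so $\mathcal V^*=T$. Since $k_0=0$, the reward in group 1 is $I(A_t=X_t)$.

To pass to two treatments, number the original treatments $1,\dots,K$. Replace each stage $t$ by a run of $K$ stages during which the covariate $x$ is held fixed. At the $i$th stage of the run, the choice is to treat or not.

- In group 0, not treating earns one and treating earns $r_{0,t}(x,i)$.
- In group 1, the reward is one exactly when the decision to treat agrees with the condition $i=x$.

Call a regime *lossless* if all its rewards are one almost surely. A lossless $\rho$-fair regime in the original model gives one in the new model: treat only at position $A_t$ of run $t$.

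Conversely, a lossless $\rho$-fair regime in the new model treats exactly once per run in group 1. By (1) and $\rho>0$, it does so in group 0 as well. The position of that treatment is determined before the next covariate appears. These positions therefore define a lossless $\rho$-fair regime in the original model. The new horizon is still $O(k)$.

By padding, some EXPTIME-complete language is decidable in time $2^{O(k)}$, which proves hardness. By the time hierarchy theorem, some language is decidable in time $2^{O(k)}$ but not in time $O(2^k)$. For this language the reduction gives $T\le Ck$ and $N=\mathrm{poly}(k)$, with $C$ constant. An algorithm running in time $2^{T/(2C)}\mathrm{poly}(N)$ would decide it in time $O(2^k)$, a contradiction. Take the bound on the number of covariate values to be the larger of those for the two languages. ∎

*Proof of Corollary 1.* A coupling is causal exactly when $X'_t$ can be generated successively from $X_{1:t}$, $X'_{1:t-1}$ and independent randomness. Causal couplings are thus regimes, in a model without carry-over, whose treatment law is prescribed. The linear program of Proposition 1 gives membership in EXPTIME.

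For hardness, take $\rho=1$ and the model from the preceding proof, before the passage to two treatments. Let $X$ and $X'$ be the covariate chains of groups 0 and 1. A lossless regime must set $A_t=X'_t$ in group 1. Hence $\mathcal V_1=T$ exactly when some causal coupling has $r_{0,t}(X_t,X'_t)=1$ for all $t$ almost surely.

Let $e_x$ denote the indicator vector of $x$. At stage $t$, embed the states of the two chains by
$$x\mapsto\big((r_{0,t}(x,a))_{a\in\mathcal A},\,e_x\big),\qquad x'\mapsto(e_{x'},0).$$
These maps are injective and take values in a cube $\{0,1\}^{d_0}$ of bounded dimension. The embedded processes are therefore Markov. The squared distance between the images is
$$\sum_ar_{0,t}(x,a)+2\{1-r_{0,t}(x,x')\}.$$
So $\mathcal V_1=T$ exactly when the embedded chains satisfy $\mathcal{CW}_2^2\le\sum_t\sum_aE\,r_{0,t}(X_t,a)$. This threshold is computable in polynomial time. ∎

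### S3 Proof of Theorem 2

**Part (a).** Let $\nu_s$ be the treatment laws of the unconstrained optimal regime. Under the lottery, group $s$ has the law $\kappa\nu_s+\rho\kappa\sum_{s'\ne s}\nu_{s'}$. This lies between $\rho\kappa\sum_{s'}\nu_{s'}$ and $\kappa\sum_{s'}\nu_{s'}$, so (1) holds. The value bound follows because rewards are nonnegative.

**Polynomial space.** Take the optimal regime of Proposition 1, and round its probability vectors to multiples of $2^{-c}$. Each trajectory law moves by at most $\delta=TK2^{-c}$ in total variation. The rounded regime has value at least $\mathcal V_\rho-T\delta$, and it satisfies
$$\nu_s(a)\ge\rho\nu_{s'}(a)-2\delta\qquad\text{for all }s,s',a. \tag{9}$$
Conversely, any regime satisfying (9) has $\Delta\le2\delta K^T$. By Proposition 2, its value is at most $\mathcal V_\rho+2T\delta K^T$. So for a suitable $c=\mathrm{poly}(N,k)$, it suffices to maximize over rounded regimes satisfying (9).

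Search the tree of treatment histories depth first. At the node $a_{1:t-1}$, store the numbers $P(X_t=x,A_{1:t-1}=a_{1:t-1}\mid S=s)$, which have polynomially many bits. Try every rounded choice of treatment probabilities at that node. Given the choice, the problems at the $K$ children are independent and can be solved in turn. Test (9) at the leaves. The depth is $T$, so the search uses polynomial space.

**Hardness.** We use the theorem of Condon et al. (1997) on random debates, in the following form.

> For each language in PSPACE there is a polynomial-time map from words to an integer $k$ and polynomially many predicates $\psi_j:\{0,1\}^{2k}\to\{0,1\}$, indexed by $j\in\{0,1\}^l$, each depending on a bounded number of coordinates. A string $y$ is generated in order, with odd bits chosen by a player and even bits by fair coins. Then $j$ is drawn uniformly. The largest achievable probability of $\psi_j(y)=1$ is one for words in the language, and at most a constant smaller than one for other words.

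Playing a constant number of games in sequence and multiplying the predicates lowers the second bound to $\eta=\epsilon/(4G)$.

Give the groups equal weights. The model has one *phase* for each pair of groups $s<s'$. A phase has $2k+l$ stages, and its binary treatments spell a pair $(y,j)$. The groups pass the phase as follows.

- In group $s$, a uniform index $J$ is drawn at the start of the phase. The covariate stores $J$ and the bits of $y$ on which $\psi_J$ depends. The person passes if $j=J$ and $\psi_J(y)=1$.
- In group $s'$, the covariate shows a fresh fair coin at each even position of $y$ and at each position of $j$. The person passes if the treatment equals the coin at all these stages.
- Members of the other groups always pass.

Drawing the test index first is a device from Papadimitriou and Tsitsiklis (1987). The covariate also records whether any check has failed. At one last stage, the reward is one if all phases were passed and zero otherwise. The model has polynomial size.

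Suppose the word is in the language. Consider the treatment law under which the phases are independent, $y$ is generated by a winning strategy against fair coins, and $j$ is uniform and independent of $y$. Every group can produce this law and always pass. In a given phase, group $s$ takes the even bits from its seed, ignores $J$ while playing, and then sets $j=J$. Group $s'$ copies its coins, and the other groups use their seeds. Thus $\mathcal V_\rho=1$.

Say that $s$ *wins* the phase of $s<s'$ if $\psi_j(y)=1$, and that $s'$ wins it otherwise. Let $E_s$ be the event that $s$ wins all its phases. These events depend only on the treatments and are pairwise disjoint. For a $\rho$-fair regime, put $u_s=\nu_s(E_s)$. Then
$$1\ge\sum_{s'}\nu_s(E_{s'})\ge u_s+\rho\sum_{s'\ne s}u_{s'} .$$
Averaging over $s$ gives
$$\frac1G\sum_s\nu_s(E_s)\le\kappa. \tag{10}$$

Now suppose the word is not in the language, and consider any regime, fair or not. A member of group $s$ who passes the phase of $s<s'$ always wins it.

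For a member of group $s'$, form $\tilde y$ from the treatments at odd positions and the coins at even positions. Form $\tilde j$ from the last $l$ coins of the phase. Then $\tilde y$ is a play of the game under a randomized strategy, and $\tilde j$ is uniform and independent of it. So $P\{\psi_{\tilde j}(\tilde y)=1\}\le\eta$. Passing means that $(y,j)=(\tilde y,\tilde j)$, so passing without winning has probability at most $\eta$. A union bound over the phases gives
$$\Psi(\pi):=\mathcal V(\pi)-\frac1G\sum_s\nu_s(E_s)\le G\eta=\epsilon/4. \tag{11}$$
By (10) and (11), $\mathcal V_\rho\le\kappa+\epsilon/4$. This completes part (b).

**Part (c).** The quantity $\Psi$ is the mean of a variable in $[-1,1]$ that can be computed from one trajectory. For a word in the language, (10) shows that the assumed regime has $\Psi\ge\epsilon$. The regime computed by its circuit therefore has $\Psi\ge3\epsilon/4$. For any other word, (11) holds for every circuit. A verifier who is handed a circuit can separate the two cases by simulating trajectories. Hence $\mathrm{PSPACE}\subseteq\mathrm{MA}$. ∎

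### S4 Proof of Theorem 3

**Part (a), Step 1: shadowing.** We claim that a regime for either the original or the reset model can be converted into a regime for the other. The conversion keeps the laws $\nu_s$ and changes the value by at most $\epsilon T/4$.

Run the given regime on a shadow covariate from the model it was designed for. Start with $X'_1=X_1$. At the first stage of each later block, draw the shadow from its own transition law, independently of the real covariate. Within blocks the two models have the same transitions, and we use the optimal couplings of (3), conditioned on the real covariate.

Given the joint past, the shadow always has its correct transition law. So the treatment laws are unchanged. By backward induction in (3), the expected sum of absolute reward differences over a block is at most $\tau$. It is zero in the first block, because $D_{s,1}(x,x)=0$. There are fewer than $T/L$ other blocks, and $\tau T/L\le\epsilon T/4$. This proves the claim.

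Write $\mathcal V_\rho^\circ$ for the optimal $\rho$-fair value of the reset model. The claim gives $|\mathcal V_\rho^\circ-\mathcal V_\rho|\le\epsilon T/4$.

**Step 2: the program (4).** Work in the reset model, and write $P_s$ for probability in group $s$. Consider regimes that start with the label $\mathbf 1$ and draw a new label after each block. Call such a regime *labelled* if, for every history $h$ of treatments and labels ending in a label $g$, the vector $(P_s(h))_s$ is a multiple of $g$. Since $g\in[\rho,1]^G$, summing over the label sequences shows that labelled regimes are $\rho$-fair.

A labelled regime gives a feasible point of (4) with the same value. Let $q^g_{s,t}(x,a)$ be the probability in group $s$ of the current label $g$, covariate $x$ and block treatments $a$. Define $f_b(g,a,g')$ so that $f_b(g,a,g')g'_s$ is the probability in group $s$ of the triple $(g,a,g')$ in block $b$. This is possible because the vector of these probabilities is a sum of multiples of $g'$.

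Conversely, a feasible point defines a regime through steps 3 and 4 of Algorithm 1. This regime reproduces $q$, and its value is the objective of (4). Given a history $h$ ending in $g$, the next pair $(a,g')$ has probability
$$\frac{f_b(g,a,g')\,g'_s}{w_b(g)\,g_s}$$
in group $s$. So if $(P_s(h))_s$ is a multiple of $g$, then $(P_s(h,a,g'))_s$ is a multiple of $g'$. By induction the regime is labelled. Thus the optimum of (4) is the largest value of a labelled regime.

**Step 3: labels cost little.** If $\rho=1$, every fair regime is labelled. Suppose $\rho<1$, and take an optimal $\rho$-fair regime for the reset model. With probability $\epsilon/2$, replace it by a sequence drawn in advance from $G^{-1}\sum_s\nu_s$. This costs at most $\epsilon T/2$.

Put $y=\epsilon(1-\rho)/2$. For each sequence $a$, the new laws $\nu'_s$ satisfy
$$\min_s\nu'_s(a)-\rho\max_s\nu'_s(a)\ \ge\ y\,G^{-1}\sum_s\nu_s(a)\ \ge\ y\rho\max_s\nu'_s(a).$$
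So the new regime is $\rho(1+y)$-fair. The same inequality between groups then holds for every prefix of the sequence.

We attach labels without changing the treatments, by the splitting construction of Aumann and Maschler (1995). Let $\delta$ be the mesh of $\Lambda$, so that $2T\delta/\rho\le y/2$. Suppose that at the end of a block the vector $(P_s(h,a))_s$ equals $cv$, with $c>0$ and $v\in[\rho,1]^G$. Write $v=\sum_{g'}\alpha_{g'}g'$ as a convex combination of the corners of its grid cell. In group $s$, draw the label $g'$ with probability $\alpha_{g'}g'_s/v_s$. The extended history then has probability $c\,\alpha_{g'}g'_s$, as required.

It remains to check that such a $v$ always exists. Between any two groups, each label probability has ratio at least $(1-\delta/\rho)/(1+\delta/\rho)\ge1-2\delta/\rho$. The number $P_s(h,a)$ is the probability of a treatment prefix times at most $T$ label probabilities. For a history of positive probability, its ratio between groups is therefore at least
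$$\rho(1+y)(1-2\delta/\rho)^T\ \ge\ \rho(1+y)(1-y/2)\ \ge\ \rho .$$
Dividing the vector by its largest entry gives $v$.

Hence the optimum of (4) lies in $[\mathcal V^\circ_\rho-\epsilon T/2,\ \mathcal V^\circ_\rho]$. Algorithm 1 applies the conversion of Step 1 to the corresponding labelled regime. It is $\rho$-fair, and its value is at least $\mathcal V_\rho-\epsilon T/4-\epsilon T/2-\epsilon T/4$.

Finally, (4) has size $K^L(N/\epsilon)^{O(1)}$ for fixed $G$ and $\rho$. In (3), optimal couplings can be taken at vertices of transportation polytopes. Their entries are multiples of the reciprocal of a common denominator of the model. So all numbers in (3) have polynomially many bits, and the stated running time follows.

**Part (b).** We use the following consequence of the main theorem of Guruswami et al. (2024, Theorems 1.2 and 4.1).

> Under ETH there is $\zeta>0$ with the following property. Consider constraint problems with $k$ variables, an alphabet $\Sigma$, and $O(k)$ constraints on pairs of variables. For no $c\in(0,1)$ and no computable $F$ can one distinguish, in time $F(k)|\Sigma|^{O(k^{1-c})}$, satisfiable instances from those in which every assignment violates at least a fraction $\zeta$ of the constraints.

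Build a device with $T=k+1$ and $k_0=k$. Its first input is a uniformly chosen constraint $J$, and its other inputs are constant. At stage $t\le k$, any output in $\Sigma$ is legal and is read as the value of variable $t$. The memory must store $J$ and the values output for its two variables. At stage $k+1$, the output $J$ is legal if the stored values satisfy $J$, and no other output is legal. Let $\mathcal Y_{k+1}$ be the set of constraints. Lemma 3 gives a model of size $(k|\Sigma|)^{O(1)}$ with two groups, no carry-over and $\tau\le2$.

If the instance is satisfiable, output a satisfying assignment followed by $J$. This strategy is legal and its output has a reference law, so $\mathcal V_\rho=T$.

In the other case, let $E$ be the event that $Y_{1:k}$ is not an assignment satisfying the constraint $Y_{k+1}$. Legal runs avoid $E$, whereas every reference law gives it probability at least $\zeta$. With $\ell=T-\mathcal V_\rho$, Lemma 3(b) yields
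$$2\ell/\rho\ \ge\ \mu(E)\ \ge\ \rho(\zeta-2\ell),$$
so $\ell\ge\rho^2\zeta/4$. An approximation with $\epsilon=\rho^2\zeta/\{10(k+1)\}$ separates the two cases. Since $1/\epsilon=\Theta(k)$, the running time in Theorem 3(b) would contradict the quoted result. ∎
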